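# SOFT COMPRESSION MAKES ROBUST OPTIMAL TRANSPORT CONSISTENT UNDER SINGULAR CONTAMINATION: A CHARACTERIZATION OF THE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded ground cost limits the effect of outliers on a minimum optimal transport (OT) estimator. However, the outliers still absorb model mass, so at a fixed outlier fraction the limiting criterion can have many minimizers. We determine which costs select the right one.

We consider $n$ observations, a regular $k$-dimensional inlier law, and a well-specified model with bounded support and at most $n^{1-a}$ effective parameters, for some $a>0$. The outliers are singular to the model at a polynomial rate, but need not be separated from the inliers. This covers low-dimensional Lipschitz generators contaminated by noise with a bounded density.

Among bounded costs with log-concave path weights and a quadratic core of at least polynomial size, we prove that the estimator is consistent in all such problems, **at every outlier fraction below one, if and only if the cost is asymptotically logarithmic at distance $n^{-1/k}$ and flat at macroscopic distances**. For penalized-weight robust OT with power $r_n$ and threshold $\lambda_n\ge n^{-O(1)}$, the answer is the same at each fraction in $(0,1)$: consistency holds in all such problems exactly when $\lambda_n=o(n^{-2/k})$ and $1\ll r_n\ll\log n$. Thus soft compression achieves a guarantee that hard clipping cannot. Under these conditions the optimal plan also misclassifies only $o(n)$ observations. The results are asymptotic and give no rates.

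## 1 INTRODUCTION

Minimum OT estimation fits a model by minimizing the cost of moving the data onto it (Bernton et al., 2019). It needs no likelihood, so it applies to generative models whose laws live on low-dimensional sets. To resist outliers, one bounds the ground cost. ROBOT (Mukherjee et al., 2021) clips the cost at a threshold $\lambda$. Penalized-weight robust OT (PW-ROT; Anonymous, 2026) places the clip in a family $\rho_{\lambda,r}$, where $r=1$ is the clip and larger powers compress large costs more gently.

A rejected outlier must still be sent somewhere. Anonymous (2026) show that a fraction $\epsilon$ of separated outliers removes that fraction of the *model's* mass, wherever the criterion finds this most convenient. Let $P$ be the inlier law. Under the hard clip, all model laws $\nu\ge(1-\epsilon)P$ that are separated from the outliers have the same limiting criterion. Their general fixed-fraction consistency theorem excludes this tie by assuming that $P$ is the only such law near the truth. That assumption fails as soon as the model can change a mixture weight. Their bias bounds also favor the hard clip, and their support for soft powers is empirical. This leaves a basic question: *which ground costs, if any, make a fixed fraction of outliers asymptotically harmless in a flexible model?*

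The tie is broken at the distance $n^{-1/k}$ between neighboring inliers. An isolated point at which the model has density $p$ collects its mass from a ball of radius proportional to $(np)^{-1/k}$. If the cost is logarithmic at this scale, the point pays $-k^{-1}\log p$ plus a constant, which is the log score. Actual data points are not isolated. They use a fraction $1-\epsilon$ of the model's mass and compete strongly for it. We show that this competition replaces the Kullback–Leibler divergence by another $f$-divergence, which still identifies $P$.

**Contributions.** The results use the assumptions of Section 3: a regular inlier law, a well-specified model of sublinear complexity, and outliers singular to the model.

1. **A divergence behind the criterion (Proposition 4.1).** For suitable logarithmic costs, the criterion is asymptotically bounded below by an $f$-divergence. For $\epsilon>0$, the bound is attained at $P$.
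2. **A characterization of the costs (Theorem 4.2).** In a class containing the usual bounded robust losses, two explicit conditions are necessary and sufficient for consistency at all outlier fractions.
3. **Outlier recovery (Corollary 4.3).** Without separation, only $o(n)$ observations are misclassified. With separation, recovery is exact.
4. **The role of $r$ (Corollary 4.4).** For polynomially bounded-below thresholds, we find all PW-ROT tunings that are consistent in every such problem.

**Organization.** Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results, and Section 5 lists limitations. Appendices A–D contain the proofs.

## 2 RELATED WORK

**Robust OT estimation.** Ma et al. (2026) prove consistency of minimum-ROBOT estimators for the minimizer under the contaminated law. Nietert et al. (2023) and Jacobs et al. (2026) give guarantees whose error depends on the outlier fraction. Blanchet et al. (2024) use concave transport costs to rectify outliers. The closest result is Anonymous (2026, Theorem D.21). It recovers the clean law with the hard clip when $\epsilon<1/2$, the outliers are separated, and the tie described above does not occur. We replace separation by singularity, allow every $\epsilon<1$, and resolve the tie through the cost.

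**Density-based methods.** Hellinger and $\gamma$-divergence estimators are nearly unaffected by outliers that lie where the model has little mass (Beran, 1977; Fujisawa & Eguchi, 2008). Unnormalized models can estimate the outlier fraction as well (Kanamori & Fujisawa, 2015). These methods require densities. Logarithms of inter-point distances appear in maximum spacing estimation (Ranneby, 1984) and in entropy estimation (Kozachenko & Leonenko, 1987). Our necessity theorem is a transport analogue of the characterization of the log score by Bernardo (1979). Its last step follows de Haan's description of logarithm-like functions (Bingham et al., 1987, Ch. 3).

**Random matching.** We borrow dyadic matching from Ajtai et al. (1984), and subadditive limits from Boutet de Monvel & Martin (2002), Barthe & Bordenave (2013) and Goldman & Trevisan (2021). Del Barrio & Matrán (2013) showed that transport with spare capacity takes place at the inter-point scale in every dimension. Holroyd et al. (2022) study scale-invariant matchings, including logarithmic ones. For estimation we need two further ingredients: a lower bound against arbitrary competing measures, and strict convexity of the limit in the capacity.

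## 3 PENALIZED-WEIGHT COSTS AND SINGULAR CONTAMINATION

**Costs.** A *penalized-weight cost* is a bounded, continuous, concave, nondecreasing function $\rho\not\equiv0$ on $[0,\infty)$ with $\rho(0)=0$. It is applied to the squared distance $z=\|x-y\|^2$. Such functions arise by eliminating a path weight, $\rho(z)=\inf_{w\ge0}\{wz+\mathrm{pen}(w)\}$, and the optimal weight is the right derivative $\rho'(z)$ (Black & Rangarajan, 1996). For PW-ROT,

$$\rho_{\lambda,r}'(z)=\tfrac1r\min\{1,(\lambda/z)^{r/(r-1)}\}\quad(r>1),\qquad \rho_{\lambda,1}'(z)=\mathbb 1\{z<\lambda\}.$$

**Assumption 1 (Costs).** Each $\rho_n$ is a penalized-weight cost for which $\tau\mapsto\log\rho_n'(e^\tau)$ is concave, with $-\infty$ allowed. For some $A$, $\rho_n'(0)\le2\rho_n'(n^{-A})$ for all large $n$.

This holds for PW-ROT, Tukey, Welsch, Geman–McClure and clipped Cauchy costs whose thresholds are at least $n^{-O(1)}$.

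**Data and estimator.** The indices of $x_1,\dots,x_n\in\mathbb R^d$ are split deterministically into $\mathcal I$ and $\mathcal O$, with $|\mathcal O|/n\to\epsilon\in[0,1)$. The inliers are i.i.d. from $P$. The outliers may depend on the inliers. Put $\xi_{\mathcal I}=n^{-1}\sum_{i\in\mathcal I}\delta_{x_i}$, define $\xi_{\mathcal O}$ likewise, and let $P_n=\xi_{\mathcal I}+\xi_{\mathcal O}$. Given a model $\mathcal M_n$, the estimator is a measurable minimizer

$$\hat\nu_n\in\arg\min_{\nu\in\mathcal M_n}\mathrm{OT}_{\rho_n}(P_n,\nu),\qquad \mathrm{OT}_\rho(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\rho(\|x-y\|^2)\,d\pi .$$

A *subplan* from $\xi$ to $\nu$ is a measure whose marginals are at most $\xi$ and $\nu$. It *serves* $\xi$ if its first marginal equals $\xi$. We write $\mathcal W_1$ for the 1-Wasserstein distance. In the following assumptions, $a,C,R>0$ are constants and $h$ ranges over $(0,1]$.

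**Assumption 2 (Inliers).** The support of $P$ is covered by $Ch^{-k}$ balls of radius $h$, and $P(B(x,h))\le Ch^k$ for all $x$. Near $P$-almost every point, $P$ has a continuous positive density $f$ on a $k$-dimensional $C^1$ submanifold, where $1\le k\le d$.

**Assumption 3 (Model).** $\mathcal M_n$ is a $\mathcal W_1$-closed set of laws on $B(0,R)$ that contains $P$. It has an $h$-net in $\mathcal W_1$ of log-cardinality at most $Cn^{1-a}\log(2/h)$.

**Assumption 4 (Singular outliers).** With probability tending to one, every subplan $\pi$ from $\xi_{\mathcal O}$ to any $\nu\in\mathcal M_n$ satisfies $\pi\{\|x-y\|\le h\}\le C(h^a+n^{-a})$ for all $h$.

**Examples.** Assumption 4 holds when the outliers stay a fixed distance from the supports of the model. It also holds when the model has uniformly bounded densities on $\mathbb R^d$ and the outliers occupy a bounded number of points, which may lie in the middle of the data.

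For a generative example, let $\mathcal M_n$ consist of the images of the uniform law under maps $g_\theta:[0,1]^k\to B(0,R)$, where $k<d$, $\theta\in[-1,1]^p$ and $p\le n^{1-a}$. Suppose the maps are uniformly Lipschitz in the latent variable and $n^{O(1)}$-Lipschitz in $\theta$, and that the true map is a $C^1$ embedding. Let the outliers be i.i.d. from *any* bounded density. The $h$-neighborhood of each image has volume $O(h^{d-k})$. Hoeffding's inequality, over a $1/n$-net of maps and dyadic values of $h$, then gives Assumption 4. Assumptions 2–4 all hold with a smaller $a$.

**Definition 3.1.** The sequence $(\rho_n)$ is *immune at level $\epsilon$* in dimension $k$ if $\mathcal W_1(\hat\nu_n,P)\to0$ in probability in every problem satisfying Assumptions 2–4 with this $k$ and $\epsilon$, for every ambient dimension and every choice of minimizers.

## 4 THEORETICAL ANALYSIS

The relevant feature of a cost is its derivative with respect to the logarithm of the distance, $D_n(h)=2h^2\rho_n'(h^2)$. We normalize it at the inter-point scale:

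$$e_n(u)=D_n(un^{-1/k})\big/D_n(n^{-1/k}).$$

The two conditions are as follows.

- **(L) Logarithmic at the inter-point scale.** $D_n(n^{-1/k})>0$ for large $n$, and $e_n(u)\to1$ for every $u>0$.
- **(F) Flat at macroscopic scales.** $\sup_{0<h\le1}h^b\,e_n(hn^{1/k})\to0$ for every $b>0$.

Write $\beta=1-\epsilon$. For a law $\nu$, let $g$ be the density with respect to $P$ of its absolutely continuous part.

**Proposition 4.1 (The divergence behind the criterion).** *There is a convex nonincreasing function $\phi$, depending only on $k$, that is infinite on $[0,1)$, finite on $[1,\infty)$ and strictly convex on $(1,\infty)$, with the following property. Under Assumptions 1–4, (L) and (F), there are random constants $B_n$ and deterministic functionals $J_n$ such that*

$$\sup_{\nu\in\mathcal M_n}\Big|\frac{\mathrm{OT}_{\rho_n}(P_n,\nu)}{D_n(n^{-1/k})}-B_n-J_n(\nu)\Big|\to0\quad\text{in probability.}$$

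*Whenever laws $\nu_n$ on $B(0,R)$ converge weakly to $\nu$,*

$$\liminf_n J_n(\nu_n)\ \ge\ J(\nu):=\beta\int\phi(g/\beta)\,dP .$$

*Moreover, $J_n(P)$ is bounded above, and $J_n(P)\to J(P)$ if $\epsilon>0$.*

(Proof: Appendices B and C.1.) The outliers enter only through $B_n$ and $\beta$. The competing laws need no regularity: they may have atoms, oscillate at the inter-point scale, or live on other manifolds.

### 4.1 Consistency and outlier recovery

**Theorem 4.2 (Characterization of immune costs).** *Fix $k$ and let $(\rho_n)$ satisfy Assumption 1.*

*(a) If (L) and (F) hold, then $(\rho_n)$ is immune at every level $\epsilon\in[0,1)$.*

*(b) If $(\rho_n)$ is immune at every level $\epsilon\in(0,1)$, then (L) and (F) hold. The necessity of (L) holds for all penalized-weight costs, without Assumption 1.*

**What Theorem 4.2 says.** (Proof: Appendices C.2 and D.) Condition (F) stops the outliers from pulling on the fit. Condition (L) makes the inliers break the remaining tie correctly. Neither involves $\epsilon$. Fractions above one half are possible because Assumption 4 prevents the model from fitting the outliers.

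No rescaling $\rho(\cdot/\lambda_n)$ of a single cost with log-concave weights satisfies (L). Indeed, its profile is an integrable log-concave function of $\log h$, so it cannot be nearly constant on arbitrarily long intervals. The shape of the cost must therefore change with $n$. For example, the clipped Cauchy cost $\log(1+\min\{z,\Delta_n\}/\lambda_n)$ satisfies both conditions when $\lambda_n\ll n^{-2/k}\ll\Delta_n\ll1$.

**Corollary 4.3 (Outlier recovery).** *Let Assumptions 1–4, (L) and (F) hold.*

*(a) Let $h_n\to0$ with $h_nn^{1/k}\to\infty$. Flag $i$ if an optimal plan from $P_n$ to $\hat\nu_n$ moves more than half of the mass of $x_i$ farther than $h_n$. The flagged set $\hat{\mathcal O}$ satisfies $|\hat{\mathcal O}\triangle\mathcal O|/n\to0$ in probability.*

*(b) Suppose also that all outliers are farther than $3h$ from $\operatorname{supp}P$, for a fixed $h>0$. Let $0<\alpha<\inf_{x\in\operatorname{supp}P}P(B(x,h))$. Then $\{i:\hat\nu_n(B(x_i,2h))<\alpha\}=\mathcal O$ with probability tending to one.*

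(Proof: Appendix C.2.) The infimum in (b) is positive by compactness. The rule in (b) is that of Anonymous (2026), with a radius chosen separately from the threshold.

### 4.2 The role of $r$

**Corollary 4.4 (The PW-ROT window).** *Fix $k$ and any $\epsilon\in(0,1)$. Let $r_n\ge1$, and let $\lambda_n\ge n^{-A}$ for some $A$. Then $(\rho_{\lambda_n,r_n})$ is immune at level $\epsilon$ if and only if*

$$n^{2/k}\lambda_n\to0,\qquad r_n\to\infty,\qquad r_n/\log n\to0 .$$

(Proof: Appendix D.3.) The single choice $\lambda_n=n^{-3}$, $r_n=1+\sqrt{\log n}$ works for every $k$ and $\epsilon$. No bounded sequence of powers works. With knowledge of $k$, one can also retain protection against arbitrary outliers.

**Proposition 4.5 (Arbitrary outliers).** *Let $(\lambda_n,r_n)$ lie in the window above, with $(n^{2/k}\lambda_n)^{1/r_n}\to1$. Let Assumption 2 hold and let $P\in\mathcal M_n$. For arbitrary outliers, the Prokhorov distance between any minimizer $\hat\nu_n$ and $P$ is at most $2\epsilon+o_P(1)$.*

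(Proof: Appendix C.2.) An example is $\lambda_n=n^{-2/k}/\log n$ with $r_n=1+\sqrt{\log n}$.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** We prove no rates and report no experiments. Convergence in the PW-ROT window may be slow. The theory treats exact minimizers, well-specified models and bounded supports. Assumption 4 excludes outliers that the model can fit, and for these we have only Proposition 4.5. The necessity results are worst-case statements, so a cost that is not immune may still be consistent in a particular model. They concern ordinary OT, and do not cover criteria with an extra free mass parameter.

**Conclusion.** Under singular contamination, a bounded cost must do more than reject outliers: it must also leave a proper criterion for the inliers. Requiring this at every outlier fraction forces a logarithmic cost at the inter-point scale. Within PW-ROT, only soft compression with a vanishing threshold provides one.

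## A NOTATION AND ELEMENTARY FACTS

Constants $c,C$ may change from line to line, and $\omega$ is the volume of the unit ball of $\mathbb R^k$. For paths between data and model, the *length* is $u=n^{1/k}\|x-y\|$.

For a kernel $K\ge0$, let $\Gamma_K(\xi,\nu)$ be the supremum of $\int K(u)\,d\pi$ over subplans from $\xi$ to $\nu$. It is monotone in both measures, subadditive in $\xi$ and concave in $\nu$.

For $\delta\le1$, put $q_\delta(u)=4u^{-1/4}\mathbb 1\{u\le\delta\}$. Each point receives a measure at most $\nu$. Hence Assumption 2 gives, for every deterministic law $\nu$,

$$\mathbb E\,\Gamma_{q_\delta}(\xi_{\mathcal I},\nu)\le n\sup_y\int q_\delta(n^{1/k}\|x-y\|)\,dP(x)\le C\delta^{3/4}.\tag{1}$$

Define the normalized cost

$$c_n(u)=\int_1^ue_n(v)\frac{dv}v=\frac{\rho_n(u^2n^{-2/k})-\rho_n(n^{-2/k})}{D_n(n^{-1/k})}.$$

**Lemma A.1 (Normalized cost).** *Under Assumption 1 and (L), $c_n\to\log$ locally uniformly on $(0,\infty)$. For large $n$, $|c_n(u)|\le4\max\{u^{1/4},u^{-1/4}\}$. For fixed $R$, the oscillation of $c_n$ on $[0,Rn^{1/k}]$ is at most $n^{o(1)}$, and its Lipschitz constant there is at most $n^{O(1)}$.*

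*Proof.* The function $\psi_n(\tau)=\log e_n(e^\tau)$ is concave, $\psi_n(0)=0$, and $\delta_n=\max|\psi_n(\pm1)|\to0$. Hence $e_n(u)\le\max\{u^{\delta_n},u^{-\delta_n}\}$, which gives the first two claims.

We may take $A\ge2$. Put $u_0=n^{1/k-A/2}$. Assumption 1 gives $e_n(u)/u^2\le2e_n(u_0)/u_0^2$ for all $u$. This yields the Lipschitz bound and $c_n(u_0)-c_n(0)\le e_n(u_0)\le n^{o(1)}$. The bound on $e_n$ controls the oscillation on $[u_0,Rn^{1/k}]$. □

**Dyadic completion.** Consider increasingly coarse nested partitions $\mathcal P_0,\mathcal P_1,\dots$ and a subplan from $\xi$ to $\nu$ that stays within the cells of $\mathcal P_0$. At each level in turn, match the remaining parts of $\xi$ and $\nu$ inside each cell until one is exhausted. The mass unserved after level $j$ is

$$o_j=\sum_{Q\in\mathcal P_j}(\xi(Q)-\nu(Q))_+ .$$

Thus at most $o_j$ mass is moved at level $j+1$.

**Lemma A.2 (A crude plan).** *Let Assumption 2 hold, let $E$ be a Borel set, and let $\gamma\ge|\mathcal I|/n$. There is a subplan $\pi$ from $\xi_{\mathcal I}|_E$ to $\gamma P|_E$ with $\mathbb E\int(1+u^{1/4})\,d\pi\le C\sqrt{P(E)}$. Its expected unserved mass is $O(n^{-1/2})$.*

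*Proof.* Complete the zero subplan over ambient dyadic cubes of sides $2^jn^{-1/k}\le1$. At level $j$, at most $Cn2^{-jk}$ cubes meet $\operatorname{supp}P$. The binomial variance bound and Cauchy–Schwarz give

$$\mathbb Eo_j\le\sum_Q\sqrt{P(Q\cap E)/n}\le C\sqrt{P(E)}\,2^{-jk/2}.$$

Paths at level $j$ have length at most $\sqrt d\,2^j$, and $\sum_j2^{j/4-jk/2}<\infty$. □

## B THE HOMOGENEOUS PROBLEM

This appendix constructs $\phi$. Lengths here are ordinary Euclidean distances.

Let $\mathcal X$ be a Poisson process of intensity $\alpha$ on $Q_L=[0,L)^k$, with $N$ atoms of unit mass. Put $K_T(u)=\log^+(T/u)$ and $\Gamma_{T,L}=\Gamma_{K_T}(\mathcal X,\gamma\,\mathrm{Leb}|_{Q_L})$. The supremum is attained, by weak-* compactness of bounded densities. Since $K_T\le\log^+(T\gamma^{1/k})+K_{\gamma^{-1/k}}$, each point contributes at most

$$b_*=\log^+(T\gamma^{1/k})+\omega/k.\tag{2}$$

Tile a much larger cube by copies of $Q_L$. Subplans in the tiles can be added. Conversely, a point farther than $T$ from the boundary of its tile gains nothing outside that tile. Therefore $w_T(\alpha,\gamma)=\lim_LL^{-k}\mathbb E\Gamma_{T,L}$ exists, and

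$$0\le w_T(\alpha,\gamma)-L^{-k}\mathbb E\Gamma_{T,L}\le2k\alpha b_*T/L.\tag{3}$$

The same boundary estimate shows that flat tori give the same limit. Dilation gives

$$w_T(\alpha,\gamma)=\alpha\,w_{T\alpha^{1/k}}(1,\gamma/\alpha).$$

Now take $\alpha=1$ and $\gamma=t$, and set $\phi_T(t)=\log T-w_T(1,t)$. This function is convex and nonincreasing in $t$. It is jointly continuous, because $|K_T-K_{T'}|\le|\log(T/T')|$ and the concave function $w_T(1,\cdot)$ lies between $0$ and $t\omega T^k/k$. Writing $|\pi|$ for total mass,

$$N\log T-\Gamma_{T,L}=\min_\pi\Big\{\int\min(\log u,\log T)\,d\pi+(N-|\pi|)\log T\Big\},$$

so $\phi_T$ is nondecreasing in $T$. Define $\phi=\lim_{T\to\infty}\phi_T$.

Let $V_L(t)$ be the last display at $T=T_L:=\sqrt kL$. Its minimizer can be taken to have mass $\min\{N,tL^k\}$. Thus $V_L(t)$ is the least logarithmic cost of serving as much as possible, with unserved mass charged $\log T_L$.

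**Lemma B.1.** *The function $\phi$ is infinite on $[0,1)$, finite on $[1,\infty)$ and strictly convex on $(1,\infty)$. For $t\ge1$, $L^{-k}\mathbb EV_L(t)\to\phi(t)$.*

*Proof.* **Finiteness.** For $T\ge1$ we have $K_T\le\log T+K_1$, so $w_T(1,t)\le t\log T+t\omega/k$. Hence $\phi(t)=\infty$ for $t<1$.

Let $t\ge1$. By (3) and monotonicity in $T$, $\phi_T(t)\le L^{-k}\mathbb EV_L(t)$ whenever $T\le T_L$. When $L$ is a power of two, dyadic completion from unit cubes has $\mathbb Eo_j\le L^k2^{-jk/2}$, so $\mathbb EV_L(t)\le CL^k$. Thus $\phi(t)<\infty$ and $\liminf_LL^{-k}\mathbb EV_L(t)\ge\phi(t)$.

**Convergence.** Take $T=L/\log^2L$. Choose an optimizer $\pi$ for $\Gamma_{T,L}$ that uses only paths shorter than $T$, and put $U=N-|\pi|$. By (3),

$$\mathbb E\Big[\int\log u\,d\pi+U\log T\Big]\le L^k(\phi(t)+o(1)).$$

By (2) with $T=1$, $\int\log u\,d\pi\ge-CN$. Hence $\mathbb EU=O(L^k/\log L)$. Raising the charge on $U$ from $\log T$ to $\log T_L$ therefore adds $O(L^k\log\log L/\log L)$ in expectation. This proves the matching upper bound.

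**Strict convexity.** Let $1<t_1<t_2$ and $t=(t_1+t_2)/2$. Let $\pi^1,\pi^2$ be optimal for $V_L(t_1),V_L(t_2)$. Their average shows that $V_L(t)\le\frac12(V_L(t_1)+V_L(t_2))$. We improve this by $cL^k$ on the event

$$L^k/2\le N\le t_1L^k,\qquad\int\log^+u\,d\pi^1\le C_1L^k .$$

By Markov's inequality, this event has probability at least $1/2$ for a large constant $C_1$ and all large $L$. On it, both plans serve $\mathcal X$.

Let $p_i$ be the density that the point $x_i$ receives under $\pi^1$, so that $\sum_ip_i\le t_1$. Let $t_2\chi$ be the density of the second marginal of $\pi^2$, so that $0\le\chi\le1$ and $\int\chi=N/t_2$. Define

$$\tilde p_i=p_i(1-\chi)\mathbb 1_{B(x_i,\Lambda)},\qquad m_i=\int\tilde p_i .$$

For a sufficiently large constant $\Lambda$,

$$\sum_im_i\ge N(1-t_1/t_2)-C_1L^k/\log\Lambda\ge cN .$$

Split $\tilde p_i$ by a sphere about $x_i$ into an inner and an outer part of equal mass. Add $\frac12(\tilde p_i^{\rm in}-\tilde p_i^{\rm out})$ to the share of $x_i$ in the averaged plan. The result is nonnegative and serves $\mathcal X$. Its second marginal has density at most $\frac12(t_1+t_2\chi)+\frac12t_1(1-\chi)\le t$.

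Let $R_i(v)\le\Lambda$ be the radius about $x_i$ that contains $\tilde p_i$-mass $v$. Since $\tilde p_i\le t_1$,

$$R_i(v+m_i/2)^k-R_i(v)^k\ge \frac{m_i}{2t_1\omega},\qquad\text{so}\qquad\log\frac{R_i(v+m_i/2)}{R_i(v)}\ge\frac{m_i}{2kt_1\omega\Lambda^k}.$$

Integrating over $v\in(0,m_i/2)$ shows that the modification saves at least $m_i^2/(8kt_1\omega\Lambda^k)$. By Cauchy–Schwarz, the total saving is at least $cL^k$. Taking expectations and limits gives $\phi(t)<\frac12(\phi(t_1)+\phi(t_2))$. □

## C PROOFS OF THE CONSISTENCY RESULTS

### C.1 Proof of Proposition 4.1

Let $I_n(\nu)$ be the minimum of $\int c_n(u)\,d\pi$ over subplans that serve $\xi_{\mathcal I}$ from $\nu$. Put

$$H=-\frac\beta k\int\log(\beta f)\,dP,\qquad J_n=\mathbb EI_n-H .$$

The constant $H$ is finite, because Assumption 2 implies that $f$ is bounded and that $\operatorname{supp}P$ has finite $k$-dimensional Hausdorff measure.

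**Step 1 (the outliers add a constant).** By (F) at $h=1$ and log-concavity, $\sigma_n=\sup_{h\ge1}e_n(hn^{1/k})\to0$. For $\|y\|\le R$, the numbers $\max\{1,\|x-y\|\}$ and $1+\|x\|$ are both at least one and agree within a factor $R+2$. Their normalized costs therefore differ by at most $\sigma_n\log(R+2)$.

Next, let $\pi$ serve $\xi_{\mathcal O}$ from some $\nu\in\mathcal M_n$. Replacing $\|x-y\|$ by $\max\{1,\|x-y\|\}$ raises its cost by

$$\int_0^1\pi\{\|x-y\|\le h\}\,e_n(hn^{1/k})\frac{dh}h\le C\sup_{h\le1}h^{a/2}e_n(hn^{1/k})+Cn^{-a}\big(c_n(n^{1/k})-c_n(0)\big),$$

using Assumption 4. The right side tends to zero by (F) and Lemma A.1. Hence every such $\pi$ costs $n^{-1}\sum_{i\in\mathcal O}c_n(n^{1/k}(1+\|x_i\|))+o(1)$, uniformly.

Every coupling of $P_n$ and $\nu$ splits into an inlier part and an outlier part. Conversely, every subplan serving the inliers extends to a coupling. So the normalized criterion equals $I_n(\nu)$, plus a term independent of $\nu$, plus a uniform $o_P(1)$.

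**Step 2 (concentration).** By Lemma A.1, replacing one inlier changes $I_n(\nu)$ by at most $n^{-1+o(1)}$. McDiarmid's inequality gives

$$\mathbb P(|I_n(\nu)-\mathbb EI_n(\nu)|>\tau)\le2\exp(-\tau^2n^{1-o(1)}).$$

Gluing a subplan to a coupling of two model laws shows that $I_n$ is $n^{O(1)}$-Lipschitz in $\mathcal W_1$. Assumption 3 provides a sufficiently fine net of log-cardinality $O(n^{1-a}\log n)$. A union bound gives $\sup_{\mathcal M_n}|I_n-\mathbb EI_n|\to0$ in probability. This proves the first assertion.

**Step 3 (flat patches).** Fix a small $\eta>0$. There are finitely many disjoint compact sets $E_j\subset\operatorname{supp}P$, $j\ge1$, of diameter at most $\eta$, with these properties:

- The complement $E_0$ of their union has $P(E_0)\le\eta$.
- An orthogonal projection maps $E_j$ bijectively onto a $k$-dimensional cube $Q_j$, with a $(1+\eta)$-Lipschitz inverse.
- Both $f$ on $E_j$ and the projected density of $P|_{E_j}$ lie in $[(1-\eta)f_j,f_j]$, for a constant $f_j>0$.

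To construct them, cover all but $\eta/2$ of $P$ by finitely many small graph neighborhoods on which these bounds hold. In each neighborhood in turn, remove the patches already chosen, and fill almost all of the remaining open set with finitely many disjoint patches.

Put $\alpha_j=(1+\eta)\beta f_j$. Extend the inlier sample to a Poisson sample of mean size $(1+\eta)\beta n$, and add independent Poisson points to make the projected intensities constant. After magnification by $n^{1/k}$, the projected inliers of $E_j$ are then contained in a Poisson process of intensity $\alpha_j$ on $n^{1/k}Q_j$.

This inclusion fails only on an event of probability at most $e^{-cn}$ that is independent of the inliers. That event contributes $o(1)$ to the expectations below. The expected number of added points is at most $C\eta nP(E_j)$ for large $n$. Also,

$$\alpha_j|Q_j|=(1+O(\eta))\beta P(E_j).\tag{4}$$

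**Step 4 (lower bound).** Fix $\delta<1<T$. By Lemma A.1, for large $n$,

$$c_n\ge\log T-K_T-\delta-q_\delta .$$

Applying (1) and letting $\delta\to0$ gives

$$\liminf_n\mathbb EI_n(\nu_n)\ge\beta\log T-\limsup_n\mathbb E\,\Gamma_{K_T}(\xi_{\mathcal I},\nu_n).\tag{5}$$

We bound the last term by subadditivity over the sets $E_j$. Since $K_T\le\log(T/\eta)+q_\eta$, the set $E_0$ contributes at most $\eta\log(T/\eta)+C\eta^{3/4}$.

For $j\ge1$, only the part of $\nu_n$ within distance $Tn^{-1/k}$ of $E_j$ matters. Its mass is at most $\nu(E_j)+o(1)$, by the portmanteau theorem. Project this part and the inliers to the plane of $Q_j$, magnify, and wrap the plane onto the torus with fundamental domain $n^{1/k}Q_j$. No path becomes longer, so $\Gamma_{K_T}$ does not decrease. Adding the extra Poisson points does not decrease it either.

The Poisson process on the torus is stationary, and $\Gamma_{K_T}$ is concave in the capacity measure. Hence averaging that measure over translations does not decrease the expectation. In detail, use finite averages converging weakly to the uniform measure with the continuous kernel $\min\{K_T,M\}$, and then let $M\uparrow\infty$. It follows that $E_j$ contributes, in the limit, at most

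$$|Q_j|\,w_T\big(\alpha_j,\nu(E_j)/|Q_j|\big)=\alpha_j|Q_j|\;w_{T\alpha_j^{1/k}}(1,t_j),\qquad t_j=\frac{\nu(E_j)}{\alpha_j|Q_j|}.$$

Let $\eta\to0$. The step function with values $\alpha_j$ converges in $P$-measure to $\beta f$. The step function with values $t_j$ converges in $P$-measure to $g/\beta$. This follows from (4) and differentiation along partitions of vanishing mesh: approximate $g$ by continuous functions, and separate the singular part of $\nu$ from $P$ by disjoint compact sets.

By (2), the integrands are at most $C_T+\log^+t_j$. They are uniformly integrable, since $\sum_jt_jP(E_j)$ is bounded. Thus (5) yields

$$\liminf_n\mathbb EI_n(\nu_n)\ge\beta\int\Big[\phi_{T(\beta f)^{1/k}}(g/\beta)-\tfrac1k\log(\beta f)\Big]dP .$$

The integrand increases with $T$ and is bounded below by $-C-\log^+g$. Monotone convergence gives $\liminf_nJ_n(\nu_n)\ge J(\nu)$.

**Step 5 (upper bound at $P$).** Unserved mass of expectation $O(n^{-1/2})$ can always be served from what remains of $P$, at expected cost at most $n^{-1/2+o(1)}$. Lemmas A.1 and A.2 therefore show that $\mathbb EI_n(P)$ is bounded above.

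Now let $\epsilon>0$, and take $\eta$ so small that $t_\eta=(1-\eta)/((1+\eta)\beta)>1$. Serve the inliers in $E_0$ by Lemma A.2, at expected cost at most $C\sqrt\eta$.

For $j\ge1$, rescale the Poisson process of Step 3 to unit intensity. The projected measure $P|_{E_j}$ then supplies capacity of density at least $t_\eta$. A flat path of length $v$ lifts to a path with $u\le\kappa_jv$, where $\kappa_j=(1+\eta)\alpha_j^{-1/k}$. We charge it $c_n(\kappa_jv)$.

Divide the cube dyadically into blocks of side $L\in[L_0,2L_0)$. Use an optimizer of $V_L(t_\eta)$ in each block, and then apply dyadic completion. There are three contributions.

- *Within blocks.* Each point receives a bounded density, and $c_n(\kappa_j|\cdot|)\to\log|\cdot|+\log\kappa_j$ in $L^1_{\rm loc}(\mathbb R^k)$. By Lemma B.1, the expected cost per unit volume is at most $\phi(t_\eta)+\log\kappa_j+o(1)$, as $n\to\infty$ and then $L_0\to\infty$.
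- *Completion.* The expected unserved mass per unit volume after level $i$ is at most $(2^iL)^{-k/2}$. The added cost per unit volume is at most $C_j\sum_i(2^iL)^{1/4-k/2}$, which vanishes as $L_0\to\infty$. The final unserved mass, in the original units, has expectation $O(n^{-1/2})$.
- *Deleting the added points.* Each point has cost at least $-C$, uniformly in $j$ and $\eta$. Indeed, $\kappa_j$ is bounded below, $t_\eta\le1/\beta$, and $c_n\ge-q_1$. Deletion therefore adds at most $C\eta P(E_j)$.

Summing these bounds gives

$$\limsup_n\mathbb EI_n(P)\le\sum_{j\ge1}\alpha_j|Q_j|\big(\phi(t_\eta)+\log\kappa_j\big)+C\sqrt\eta .$$

By (4) and continuity of $\phi$ at $1/\beta>1$, the right side tends to $\beta\phi(1/\beta)+H$ as $\eta\to0$. Together with Step 4, this gives $J_n(P)\to J(P)$. □

### C.2 Proofs of Theorem 4.2(a), Corollary 4.3 and Proposition 4.5

*Proof of Theorem 4.2(a).* Let $\nu\ne P$. Then $\int g\,dP\le1$, and $g$ is not almost everywhere equal to one.

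If $\epsilon>0$, a supporting line of $\phi$ at $1/\beta$ has nonpositive slope and touches $\phi$ only there. Hence $J(\nu)>J(P)$. If $\epsilon=0$, then $g<1$ on a set of positive measure, so $J(\nu)=\infty$. In both cases, $J(\nu)>\limsup_nJ_n(P)$.

The laws on the closed ball of radius $R$ form a $\mathcal W_1$-compact set. Proposition 4.1 and a subsequence argument therefore give, for every $\delta>0$,

$$\liminf_n\ \inf_{\nu\in\mathcal M_n:\ \mathcal W_1(\nu,P)\ge\delta}J_n(\nu)>\limsup_nJ_n(P).$$

Since $J_n(\hat\nu_n)\le J_n(P)+o_P(1)$, consistency follows. □

*Proof of Corollary 4.3.* (a) By Assumption 4, at most $2Cn(h_n^a+n^{-a})$ outliers are unflagged, with probability tending to one.

By Steps 1, 2 and 5, the inlier part $\pi$ of the optimal plan satisfies $\int c_n\,d\pi\le O_P(1)$. Its negative part is at most $\Gamma_{c_n^-}(\xi_{\mathcal I},\hat\nu_n)$. For fixed $\nu$, this functional has bounded mean by (1), and the argument of Step 2 applies to it unchanged. Hence $\int c_n^+\,d\pi=O_P(1)$. Since $c_n(h_nn^{1/k})\to\infty$, the inlier mass that travels farther than $h_n$ is $o_P(1)$.

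(b) A $\mathcal W_1$-optimal coupling of $P$ and $\hat\nu_n$ moves mass at most $\delta_n=\mathcal W_1(\hat\nu_n,P)/h=o_P(1)$ over distance $h$ or more. Thus $\hat\nu_n(B(x_i,2h))$ is at least $P(B(x_i,h))-\delta_n$ for every inlier, and at most $\delta_n$ for every outlier. □

*Proof of Proposition 4.5.* Put $s_n=2/(r_n-1)$ and $\ell_n=\sqrt{\lambda_n}\,n^{1/k}$. A path of length $u\ge\ell_n$ has cost

$$\lambda_n\big[1-(1-1/r_n)(\ell_n/u)^{s_n}\big].$$

The bracket tends to $0$ for fixed $u$, and to $1$ for $u=hn^{1/k}$ with $h>0$ fixed. Lemma A.2 and Markov's inequality give $\mathrm{OT}_{\rho_n}(P_n,P)\le\lambda_n(\epsilon+o_P(1))$. So the optimal plan to $\hat\nu_n$ moves at most $\epsilon+o_P(1)$ mass farther than any fixed $h$. Both $\hat\nu_n$ and $P$ are therefore within Prokhorov distance $\epsilon+o_P(1)$ of $P_n$. □

## D PROOFS OF NECESSITY

### D.1 The marginal value of model mass

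Let $G(u)$ be a penalized-weight cost evaluated at a constant multiple of $u^2$. Let $\bar G(u)$ be its average over the $k$-dimensional ball of radius $u$, and define

$$S(u)=u\bar G'(u)=k\big(G(u)-\bar G(u)\big)=ku^{-k}\int_0^uv^kG'(v)\,dv>0 .$$

Concavity in $u^2$ means that $G'(v)/v$ is nonincreasing. Hence $uG'(u)\le(1+2/k)S(u)\le3S(u)$. It follows that $uS'=k(uG'-S)$ lies in $[-kS,2S]$. Integrating this bound, and using the tangent line in $u^2$, gives

$$\Lambda^{-k}\le\frac{S(\Lambda u)}{S(u)}\le\Lambda^2\quad(\Lambda\ge1),\qquad G(v)\le\bar G(u)+2\Big(1+\frac{v^2}{u^2}\Big)S(u).\tag{6}$$

**Lemma D.1 (One cube).** *Take $N\to\infty$ i.i.d. uniform points of unit mass in a cube with capacity density $\gamma$. Suppose that $N$ divided by the total capacity tends to $\vartheta\in(0,1)$. Let $V$ be the least cost per point of serving them under $G$, and put $u=(\omega\gamma)^{-1/k}$. Then $V\ge\bar G(u)$. With probability tending to one, simultaneously for all $G$,*

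$$V\le\bar G(u)+\zeta(\vartheta)S(u).$$

*Here $\zeta$ is finite, depends only on $k$ and $\vartheta$, and tends to zero as $\vartheta\to0$.*

*Proof.* The cheapest way to serve one point is to give it the ball of radius $u$. This is the lower bound.

For the upper bound, rescale so that $\gamma=1$. Divide the cube dyadically into blocks of side $L\in[L_0,2L_0)$, where $L_0\ge\max\{2,4u\}$. A point that is alone in its block receives its ball if the ball fits in the block. Otherwise it receives an inward orthant of the ball of radius $2u$. Serve all other points by dyadic completion.

By (6), $V\le\bar G(u)+\Xi\,S(u)$, where

$$\Xi=\frac CN\Big(N_\partial+L^2N_{\rm sh}+\sum_j4^jL^2o_j\Big).$$

Here $N_\partial$ counts points within distance $u$ of a block boundary, and $N_{\rm sh}$ counts points that share a block.

Let $\vartheta_N\to\vartheta$ be the actual load. Then $\mathbb EN_\partial/N\le C/L$ and $\mathbb EN_{\rm sh}/N\le\vartheta_NL^k$. Apply $x_+\le e^{\tau x}/\tau$, with $\tau=\log(1/\vartheta_N)$, to the binomial count in a cell of volume $z=(2^jL)^k$. This gives

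$$\frac{\mathbb Eo_j}N\le\frac{(\vartheta_Ne^{1-\vartheta_N})^z}{\vartheta_Nz\log(1/\vartheta_N)}.$$

So $\limsup_N\mathbb E\Xi$ is finite. It tends to zero if first $\vartheta\to0$ and then $L_0\to\infty$. We choose $L_0=L_0(\vartheta)$ to grow sufficiently slowly.

Moving one point changes each of $N_\partial,N_{\rm sh},o_j$ by a bounded amount, and the tail of the series is uniformly small in expectation. Hence $\Xi-\mathbb E\Xi\to0$ in probability. Take $\zeta(\vartheta)=\limsup_N\mathbb E\Xi+\vartheta$, with the supremum over admissible $L$. □

Let $G_n(u)=\rho_n(u^2n^{-2/k})$, with corresponding functions $\bar G_n$ and $S_n$.

**Lemma D.2 (Immunity equalizes marginal values).** *Let $(\rho_n)$ be any penalized-weight costs.*

*(a) If they are immune at some level $\epsilon\in(0,1)$, there is $M=M(k,\epsilon)$ such that $\limsup_nS_n(u')/S_n(u)\le M$ for all $u,u'>0$.*

*(b) If they are immune at every level in $(0,1)$, then $S_n(u')/S_n(u)\to1$ for all $u,u'>0$.*

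*Proof.* Take two cubes in $\mathbb R^k$, with sides $a_1,a_2$, whose distance exceeds both diameters. Let $U_1,U_2$ be their uniform laws. The model is

$$\nu_\tau=(\tfrac12-\tau)U_1+(\tfrac12+\tau)U_2,\qquad|\tau|\le\tfrac12,\qquad P=\nu_0 .$$

Put $u_j(\theta)=a_j(\omega\theta)^{-1/k}$, and choose the sides so that $u_1(\frac12)=u$ and $u_2(\frac12)=u'$.

Since $\rho_n$ is bounded, we can place all outliers at a point so remote that their cost varies by at most $S_n(1)/n$ over the two cubes. This variation is negligible below, by (6). Assumptions 2–4 hold.

Let $N_j$ be the number of inliers in cube $j$, so that $N_j/n\to\beta/2$. If each weight $\theta_j$ is at least $N_j/n$, it is optimal to serve every inlier within its own cube. The inlier cost is then $\sum_j(N_j/n)V_j(\theta_j)$, where $V_j$ is convex and nonincreasing. The function $V_j$ is also defined for $\theta>1$. Lemma D.1 applies to it with radius $u_j(\theta)$ and load $\beta/(2\theta)$. Moreover,

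$$\frac d{d\theta}\bar G_n(u_j(\theta))=-\frac{S_n(u_j(\theta))}{k\theta}.\tag{7}$$

The following bounds hold with probability tending to one.

(a) Put $\delta=\epsilon/8$. For $|\tau|\le\delta$, compare $\nu_\tau$ with $\nu_{\tau+\delta}$. By Lemma D.1, (6) and (7), the increase in $V_1$ is at most

$$V_1(\tfrac12-2\delta)-V_1(\tfrac12+\delta)\le CS_n(u).$$

By convexity, the decrease in $V_2$ is at least $\delta(V_2(1)-V_2(\Theta))/(\Theta-1)$ for every $\Theta>1$. Lemma D.1 gives

$$V_2(1)-V_2(\Theta)\ge\int_{u_2(\Theta)}^{u_2(1)}S_n(v)\frac{dv}v-\zeta\Big(\frac\beta{2\Theta}\Big)S_n(u_2(\Theta)).$$

If $\Theta\ge4^k$, then (6) bounds the integral below by $c_k(S_n(u_2(\Theta))+S_n(u'))$. Fix $\Theta$ so large that $\zeta(\beta/(2\Theta))\le c_k$. The decrease is then at least $cS_n(u')$.

The constants $c,C$ depend only on $k$ and $\epsilon$. If $S_n(u')>(2C/c)S_n(u)$ along a subsequence, then no minimizer has $|\tau|\le\delta$ along it. This contradicts immunity.

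(b) Suppose $S_n(u')\ge(1+\kappa)S_n(u)$ along a subsequence, for some $\kappa>0$. Define

$$H_n(\tau)=\sum_j\frac{N_j}{|\mathcal I|}\bar G_n(u_j(\theta_j)),\qquad(\theta_1,\theta_2)=(\tfrac12-\tau,\tfrac12+\tau).$$

By (6) and (7), there are $c>0$ and $\tau_0\in(0,\frac14)$, depending only on $k$ and $\kappa$, such that $H_n'\le-cS_n(u')$ on $[-\tau_0,\tau_0]$.

Take $\beta$ small. For $|\tau|\le\tau_0/2$, the cost per inlier is at least

$$H_n(\tau)\ge H_n(\tau_0)+\tfrac12c\tau_0S_n(u').$$

At $\tau_0$, it is at most

$$H_n(\tau_0)+C\max_\pm\zeta\Big(\frac\beta{1\pm2\tau_0}\Big)S_n(u').$$

For sufficiently small $\beta$, the second bound is below the first by a constant multiple of $S_n(u')$. This contradicts immunity at level $1-\beta$. Exchanging $u$ and $u'$ completes the proof. □

### D.2 Proof of Theorem 4.2(b)

**Necessity of (L).** Since $G_n=\bar G_n+S_n/k$, Lemma D.2(b), (6) and dominated convergence give

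$$\frac{G_n(u)-G_n(1)}{S_n(1)}=\int_1^u\frac{S_n(v)}{S_n(1)}\frac{dv}v+\frac{S_n(u)-S_n(1)}{kS_n(1)}\longrightarrow\log u .$$

These functions are concave in $u^2$ and their limit is differentiable. Their right derivatives therefore converge too, so $uG_n'(u)/S_n(1)\to1$. Since $uG_n'(u)=D_n(un^{-1/k})$, this proves (L).

**Necessity of (F).** We use only Assumption 1, (L), and immunity at one level $\epsilon\in(0,1)$. Suppose (F) fails. Along a subsequence there are $b>0$, $\kappa\in(0,1)$ and $h_n\in(0,1]$ such that

$$h_n^b\,e_n(u_n)\ge\kappa,\qquad u_n=h_nn^{1/k}.$$

Let $P$ be uniform on the unit sphere of $\mathbb R^{k+1}$, and put every outlier at the origin. Fix $\Lambda\ge2$ and choose points with $\|y\|=1$ and $\|y_n\|=h_n/\Lambda$. Let $\mathcal M_n=\{P,\nu_n\}$, where

$$\nu_n=(1-\tfrac\epsilon2)P+m_n\delta_{y_n}+(\tfrac\epsilon2-m_n)\delta_y,\qquad m_n=\tfrac\epsilon2h_n^{b/2}.$$

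Off the subsequence, take $\mathcal M_n=\{P\}$. For $h<1$, the $\nu_n$-mass within distance $h$ of the origin is at most $(\Lambda h)^{b/2}$. Hence Assumptions 2–4 hold. Also, $\mathcal W_1(\nu_n,P)$ is bounded away from zero, because $\nu_n$ puts mass $\epsilon/2$ on two atoms.

Under $P$, the normalized cost of the inliers is at least $-C$, since $c_n\ge-q_1$. Each unit of outlier mass costs exactly $c_n(n^{1/k})$.

Under $\nu_n$, serve the inliers from $(1-\epsilon/2)P$. By Lemmas A.1 and A.2 and Markov's inequality, this costs at most $C$ with probability at least $1/2$. The outliers take the remaining mass. Relative to $P$, they save at least

$$m_n\int_{u_n/\Lambda}^{u_n}e_n(v)\frac{dv}v .$$

The constant $C$ does not depend on $\Lambda$. After passing to a further subsequence, there are two cases.

- If $h_n\to0$, use that $e_n(v)/v^2$ is nonincreasing. The saving is at least $\frac38m_ne_n(u_n)\ge c\,h_n^{-b/2}\to\infty$.
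- If $h_n\ge h_0>0$, log-concavity gives $e_n\ge\kappa$ on $[1,u_n]$. For large $n$, the saving is at least $\frac\epsilon2h_0^{b/2}\kappa\log\Lambda$, which exceeds $2C$ for large $\Lambda$.

In both cases the estimator equals $\nu_n$ with probability at least $1/2$ along the subsequence. This contradicts immunity. □

### D.3 Proof of Corollary 4.4

Put $\ell_n=\sqrt{\lambda_n}\,n^{1/k}$ and $s_n=2/(r_n-1)$. Then

$$uG_n'(u)\ \propto\ \min\{(u/\ell_n)^2,(u/\ell_n)^{-s_n}\}.$$

When $r_n=1$, the profile is instead zero for $u\ge\ell_n$. Assumption 1 holds because $\lambda_n\ge n^{-A}$.

Suppose $\ell_n\to0$ and $s_n\to0$. For large $n$, we have $e_n(u)=u^{-s_n}$ on $[\ell_n,\infty)$ and $e_n(u)\le u^{-s_n}$ everywhere. Thus (L) holds, and the supremum in (F) equals $n^{-s_n/k}$ once $s_n<b$. So (F) is equivalent to $r_n/\log n\to0$. Sufficiency follows from Theorem 4.2(a).

Conversely, assume immunity at level $\epsilon$. If $\ell_n\ge\ell_0>0$ along a subsequence, then $S_n(u)\propto u^2$ on $(0,\ell_0]$. This contradicts Lemma D.2(a), so $\ell_n\to0$.

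If $r_n$ is bounded along a subsequence, there is $\sigma\in(0,\frac12]$ such that $v^{1+\sigma}G_n'(v)$ is nonincreasing on $[1,\infty)$ along it, for large $n$. For $\Lambda\ge1$, the integral formula for $S_n$ gives

$$S_n(\Lambda)\le\Lambda^{-k}S_n(1)+\frac k{k-\sigma}\Lambda^{-\sigma}G_n'(1)\le7\Lambda^{-\sigma}S_n(1).$$

For large $\Lambda$, this again contradicts Lemma D.2(a). Hence $r_n\to\infty$, and (L) holds. The second part of Appendix D.2 now gives (F), that is, $r_n/\log n\to0$. □
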